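\documentclass[hidelinks,12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, url}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\let\phi\varphi

\title{Repeated Pro-rata Games and the Speed of Price Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrageurs who share a batched trade pro rata push the market maker past the
external price, which leaves a new arbitrage for the next block. We ask how
quickly the price can settle when they anticipate this and may collude. Our
model has $n \ge 2$ players with discount factor $0<\delta<1$, who send market
orders to a fee-free market maker with a smooth, positively curved trading
curve, at a fixed external price. In every pure Nash equilibrium the price
overshoots in every block. The smallest asymptotic ratio of consecutive price
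gaps in such an equilibrium does not depend on the curve. It is the root
$\rho\in(0,1)$ of
\[
\frac{1+\rho}{1-\rho}\cdot\frac{1+\sqrt\delta\,\rho}{1-\sqrt\delta\,\rho}=n,
\]
so patience improves the ratio from $(n-1)/(n+1)$ only as far as
$(\sqrt n-1)/(\sqrt n+1)$. Over all equilibria, pure or mixed, the price of
stability is $\Theta(1+n(1-\delta)^2)$ and the shortest settling time is
$\Theta(\sqrt n+n(1-\delta))$ blocks, with constants depending only on the
curve. When $\delta$ exceeds a threshold independent of $n$, these bounds are
achieved by subgame perfect strategies that observe only batch totals.
\end{abstract}

\section*{Introduction}
A constant function market maker has no access to the prices on other markets.
It relies on arbitrageurs, whose most profitable trade is the one that brings
its quote to the external price~\cite{AC20}. Without fees, a single arbitrageur
makes this correction in a single trade.

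Batching changes the picture. Johnson, Diamandis, Evans, de Valence, and
Angeris~\cite{JDE} model arbitrage on a batched exchange as a \emph{concave
pro-rata game}: the orders of $n$ players are executed as one trade, and the
profit is divided in proportion to the orders. They show that the game has a
unique equilibrium, that its total order exceeds the optimal one, and that the
players collect an $O(1/n)$ fraction of the available profit.

Their game ends after one batch, but the uncollected profit does not disappear.
The excess order moves the quote to the other side of the external price, and,
without fees, the resulting arbitrage is worth exactly what the players failed
to collect. The outcome of one pro-rata game is thus another pro-rata game, in
the opposite direction. How quickly can this process end?

One might expect patient players to make the optimal trade at once and split
the profit. But this would leave nothing with which to reward those who kept to
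their share. Roughly speaking, a batch that pays out a fraction $\beta$ of the
remaining value lets a defector take a fraction of order $\beta^2$, while some
player can expect at most a fraction $1/n$ from all future play. This limits
$\beta$ to order $1/\sqrt n$, however patient the players are. We turn this
observation into matching upper and lower bounds.

Earlier work on batched arbitrage takes other directions. Mazorra and Della
Penna~\cite{MD23} study false identities and commitments in pro-rata games.
Canidio and Fritsch~\cite{CF23} remove arbitrage profits, under competition, by
clearing at the final marginal price instead of the average price; see
also~\cite{RGGM}, and~\cite{Notes} for a game among arbitrageurs in that
design. Macpherson~\cite[\S3.3]{Mac24} suggests looking for collusive
equilibria of a repeated backrunning game whose state is redrawn in each round.
Li, Dahmani, and Cai~\cite{LDC26} prove that a market maker tracks the external
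price when each block is assumed to correct a given share of a large gap with a
given probability; here the correction is determined by equilibrium.
Oscillating equilibria occur in the finite-horizon liquidation games of
Sch\"oneborn and of Schied and Zhang (see~\cite{SZ19}), and the principle that
cooperation is gradual when it uses up its own rewards appears in Lockwood and
Thomas~\cite{LT02}. Our punishments adapt the `stick and carrot' of
Abreu~\cite{Abr86, Abr88} and the promised payoffs of~\cite{APS90}. We know of
no earlier bound on the speed of price discovery over all equilibria of a
batched market maker.

\paragraph{This paper.} We define the game and state the results
in~\S\ref{sec:game}. We construct fast equilibria in~\S\ref{sec:upper} and
prove the matching limits in~\S\ref{sec:lower}. In~\S\ref{sec:cp} we treat
constant product markets, where the ratio $(\sqrt n-1)/(\sqrt n+1)$ is a sharp
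bound at every distance from the external price. Some elementary estimates are
left to appendix~\ref{app:curve}.

\section{The repeated pro-rata game}\label{sec:game}
A market maker holds reserves $(a,b)$ of assets $A$ and $B$ on the curve
$b=F(a)$, and charges no fee. We assume throughout that $F$ is a decreasing
bijection of $(0,\infty)$, twice continuously differentiable, with $F''>0$. The
inverse of $F$ then has the same properties. Constant product and weighted
geometric mean markets are examples.

The market maker quotes the price $p=-F'(a)$. The external price is fixed, and
we choose units in which it equals $1$. Let $(a^\star,b^\star)$ be the
\emph{balanced} state, at which $p=1$, and let $M=a^\star+b^\star$. The
\emph{value} of a state is its optimal arbitrage profit,
\[
V=a+b-M\ge 0.
\]
Near the balanced state, Taylor's theorem gives
\begin{equation}\label{eq:gap}
V=(1+o(1))\frac{(p-1)^2}{2F''(a^\star)}.
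\end{equation}

\paragraph{One block.} Suppose that $z=a^\star-a\ge0$. (Otherwise, exchange the
names of the assets.) The players simultaneously tender amounts $x_i\ge0$ of
asset $A$, for $i=1,\dots,n$. A total order $t$ earns
\[
f(t)=F(a)-F(a+t)-t=V-G(t-z),
\quad\text{where}\quad G(s)=F(a^\star+s)-b^\star+s,
\]
and $V=G(-z)$. Writing $S=\sum_i x_i$ and $P(t)=f(t)/t$, with $P(0)=f'(0)$,
player $i$ receives $x_iP(S)$. This is the arbitrage game
of~\cite[\S2.1]{JDE}.

The function $f$ is strictly concave, with maximum $f(z)=V$, and $P$ is
decreasing and at least $-1$. At an unbalanced state $f$ has a unique positive
zero $w$; at the balanced state we set $w=0$. We use two facts
from~\cite[\S1]{JDE}. First, the payoff $xP(x+y)$ is concave in $x\ge0$ for
each $y\ge0$. Second, at an unbalanced state, the one-shot game has an
equilibrium in which everyone orders $q/n$, where $z<q<w$ and
\begin{equation}\label{eq:foc}
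(n-1)f(q)+qf'(q)=0.
\end{equation}

\paragraph{Many blocks.} The reserves carry over from each block $k=0,1,\dots$
to the next, so
\[
V_{k+1}=V_k-f_k(S_k).
\]
We drop the index $k$ when discussing a single block, and then write $V^+$ for
$V_{k+1}$. Player $i$ maximizes $\E\sum_k\delta^kx_{ik}P_k(S_k)$. We always
take $n\ge2$ and $0<\delta<1$, and we write $\eta=1-\delta$.

\paragraph{Definitions.} Players observe past reserves (and so past totals) and
their own orders. Our results hold whether or not they also observe the past
orders of others. Strategies may be mixed, asymmetric, and history dependent.
An \emph{equilibrium} is a Nash equilibrium whose payoff series converge
absolutely in expectation; deviations are valued by the upper limit of their
expected partial sums. We call an equilibrium \emph{perfect} if it is pure and
symmetric, depends only on the history of reserves, and remains an equilibrium
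after every history. A perfect equilibrium is therefore subgame perfect, and
can be played on an exchange that hides individual orders.

Let $\E_k$ denote expectation given the reserves up to the start of block $k$.
The total continuation payoff and the \emph{settling time} are
\[
W_k=\E_k\sum_{j\ge0}\delta^j(V_{k+j}-V_{k+j+1}),
\qquad
T=\frac1{V_0}\sum_{k\ge0}\E V_k.
\]
A single arbitrageur achieves $W_0=V_0$ and $T=1$. The \emph{price of
stability} is the infimum of $V_0/W_0$ over all equilibria.

\subsection{Main results}
In both results the initial state is unbalanced. The constants $\kappa\ge3$ and
$\delta_0<1$ depend only on the curve $F$.

\paragraph{Result 1: the optimal rate.} Fix $n$ and $\delta$, and define
$\rho\in(0,1)$ and $\phi$ by
\begin{equation}\label{eq:rho}
\frac{1+\rho}{1-\rho}\cdot\frac{1+\sqrt\delta\,\rho}{1-\sqrt\delta\,\rho}=n,
\qquad
\phi=\frac{1-\rho^2}{1-\delta\rho^2}.
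\end{equation}
\begin{enumerate}
\item[(a)] For each $\eps>0$ there is $v>0$ such that, in every equilibrium,
almost surely,
\[
\E_kV_{k+1}\ge(\rho^2-\eps)V_k
\quad\text{and}\quad
W_k\le(\phi+\eps)V_k
\qquad\text{whenever } V_k\le v.
\]
\item[(b)] In every pure equilibrium, the gap $p_k-1$ is never zero, changes
sign in every block, tends to zero, and satisfies
$\liminf_k|p_{k+1}-1|/|p_k-1|\ge\rho$.
\item[(c)] From each initial state there is a pure equilibrium with
$(p_{k+1}-1)/(p_k-1)\to-\rho$. These equilibria have $W_0/V_0\to\phi$ as
$V_0\to0$, so the price of stability tends to $1/\phi$. They can be taken
perfect if $\delta\ge\delta_0$.
\end{enumerate}

\paragraph{Result 2: uniform bounds.} The following hold for all $n$, $\delta$,
and initial states.
\begin{enumerate}
\item[(a)] Every equilibrium has
\[
T\ge\frac{\sqrt n+n\eta}{6\kappa},
\qquad
W_0\le\frac{6\kappa V_0}{1+n\eta^2}.
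\]
\item[(b)] Some pure equilibrium, which can be taken perfect if
$\delta\ge\delta_0$, has
\[
T\le\sqrt n+n\eta,
\qquad
W_0\ge\frac{V_0}{1+\sqrt n\,\eta+n\eta^2}.
\]
\item[(c)] If $\delta\ge\delta_0$, some perfect equilibrium has $W_0=0$.
\end{enumerate}

\paragraph{Discussion.} As $\delta\to0$, the rate $\rho$ tends to
$\mu=(n-1)/(n+1)$, which is the overshoot $q/z-1$ of the one-shot equilibrium
for a quadratic $f$. As $\delta\to1$, it decreases to
\[
\rho_1=\frac{\sqrt n-1}{\sqrt n+1}.
\]
In this sense the best cartel of $100$ very patient players corrects the price
as quickly as $10$ myopic ones. Result~2 shows that the $\Omega(n)$ loss
of~\cite{JDE} persists in every equilibrium when $\delta$ is fixed, and that
the price of stability stays bounded exactly when $1-\delta=O(1/\sqrt n)$. The
price of anarchy is infinite once $\delta\ge\delta_0$.

\subsection{Basic properties}
\paragraph{Accounting.} In an equilibrium $\E\sum_k\delta^kV_k$ is finite,
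since $V_k\le V_0+\sum_{j<k}|f_j(S_j)|$. Rearranging the series for $W_k$ gives
\begin{equation}\label{eq:account}
V_k-W_k=\eta\sum_{j\ge0}\delta^j\E_kV_{k+j+1}=\E_k[V_{k+1}-\delta W_{k+1}].
\end{equation}
In particular, $W_k\le V_k$. The same identity holds on any deterministic path
with bounded values. On such a path it shows, for $0\le\theta<1$, that
\begin{equation}\label{eq:geometric}
V_{j+1}\le\theta V_j\ \text{ for all } j\ge k
\quad\Longrightarrow\quad
W_k\ge\frac{1-\theta}{1-\delta\theta}V_k.
\end{equation}

\paragraph{Curve estimates.} Let $\bar w=nw/(n-1)$. We show in
appendix~\ref{app:curve} that there are constants $K\ge1$, $\kappa\ge3$, and
$0<c<1$, depending only on $F$, such that at every unbalanced state
\begin{align}
G(2s)&\le KG(s)\quad\text{for } s\ge0,\label{eq:doubling}\\
-P'(t)&\le\kappa V/w^2\quad\text{for } t\ge w/2,\label{eq:slope}\\
\frac{V-f(q)}{V-f(\bar w)}&\ge\max\{c,\ 1-5\kappa/n\}.\label{eq:ratio}
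\end{align}
Also, the function $f(t)-tf'(t)$ is increasing. It equals $V$ at $z$ and,
by~\eqref{eq:foc}, it equals $nf(q)$ at $q$. Hence
\begin{equation}\label{eq:tangent}
f(t)-tf'(t)\ge V\ \text{ for } t\ge z,
\qquad\text{and}\qquad f(q)\ge V/n.
\end{equation}

\paragraph{Best deviations.} If everyone is told to order $S/n$, the most that
one player can earn in this block is $D(S)/n$, where
\[
D(S)=n\max_{0\le x\le w}xP\bigl(x+(1-1/n)S\bigr).
\]
The function $D$ is continuous and nonincreasing, and $D\ge\max\{f,0\}$. At an
unbalanced state it satisfies $D(q)=f(q)$, $D(\bar w)=0$, and
\begin{equation}\label{eq:square}
D(S)\le n\beta^2V\quad\text{for } z\le S\le q,
\qquad\text{where }\beta=f(S)/V.
\end{equation}

To prove~\eqref{eq:square}, note that the derivative of the deviator's payoff
at $x=S/n$ is $((n-1)f(S)+Sf'(S))/(nS)$. The numerator decreases on $[z,q]$ and
vanishes at $q$, so it is nonnegative. By concavity we need only consider
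deviations that lead to a total $t\ge S$. For these, the tangent at $S$
and~\eqref{eq:tangent} give $f(t)\le V(1-(1-\beta)t/S)$. The deviator's payoff
is then at most
\[
V\left(1-\frac{(1-1/n)S}{t}\right)\left(1-\frac{(1-\beta)t}{S}\right)
\le V\left(1-\sqrt{(1-1/n)(1-\beta)}\right)^2\le\beta^2V.
\]
The first inequality is that of the arithmetic and geometric means. The second
uses $\beta\ge f(q)/V\ge1/n$.

\paragraph{Small gaps.} Since $G(0)=G'(0)=0$ and $G''(0)>0$, as $V\to0$ we have
$w/z\to2$ and
\begin{equation}\label{eq:local}
\frac{G((\tau-1)z)}{V}\to(\tau-1)^2,
\qquad
\frac{zP(\tau z)}{V}\to2-\tau,
\end{equation}
uniformly for $\tau$ in compact subsets of $[0,\infty)$ and $(0,\infty)$,
respectively. So, if $S/z\to1+r$ with $0<r<1$, then $V^+/V\to r^2$ and
$D(S)/V\to d(r)$, where we define
\[
d(r)=\frac{(n+1-(n-1)r)^2}{4n},
\qquad
e(r)=\frac{1-r^2}{1-\delta r^2}.
\]
The number $e(r)$ is the ratio $W/V$ on a path whose value shrinks by the
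factor $r^2$ in every block. The two functions cross at $\rho$:
\begin{equation}\label{eq:cross}
d(r)-e(r)\ \text{ has the sign of }\ \rho-r,\qquad\text{for } 0<r\le\mu.
\end{equation}
Indeed, expanding both sides shows that
\[
4n(1-\delta r^2)(d(r)-e(r))=(n+1)^2\left((\mu-r)^2-\delta r^2(1-\mu r)^2\right).
\]
For $0<r\le\mu$ the right side has the sign of
\[
(n+1)\left(\mu-r-\sqrt\delta\,r(1-\mu r)\right)
=n(1-r)(1-\sqrt\delta\,r)-(1+r)(1+\sqrt\delta\,r),
\]
which is decreasing on $[0,1]$ and vanishes at $\rho$. Note that $\rho<\mu$
by~\eqref{eq:rho}, so $d(\rho)=e(\rho)=\phi$.

\section{Fast equilibria}\label{sec:upper}
Call a deterministic sequence of totals $(S_k)$ a \emph{feasible path} if its
values $V_k$ are bounded and
\[
D_k(S_k)\le W_k\quad\text{for all } k.
\]
We first show that every feasible path is the outcome of a pure equilibrium,
which can be taken perfect if $\delta\ge\delta_0$. We then construct the paths
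needed for Results~2(b) and~1(c). Throughout this section we set
\[
\alpha=\frac1{\sqrt n+n\eta},
\qquad
u_0=\frac{\alpha}{\alpha+\eta}=\frac1{1+\sqrt n\,\eta+n\eta^2}.
\]
Since $n\alpha\le\sqrt n$ and $\delta<1$, these numbers satisfy
\begin{equation}\label{eq:alpha}
n\alpha^2\le u_0\le\frac{\alpha}{1-\delta(1-\alpha)}.
\end{equation}

\subsection{Enforcing a path}
Given a feasible path, let everyone order $S_k/n$ for as long as the totals
match the path. After a mismatch, let everyone order $w/(n-1)$ in every block,
where $w$ refers to the current state. A player who first deviates in block $k$
earns at most $D_k(S_k)/n\le W_k/n$ in that block. In each later block the
others order $w$ in total, so she earns at most zero. These strategies are
therefore an equilibrium, for any $\delta$.

This threat need not be credible. To obtain a perfect equilibrium we replace it
by a path that opens with the same loss and then repays it exactly.

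\paragraph{A path worth zero.} Let $\delta_0\in(0,1)$ solve
$\delta_0/(1-\delta_0)^2=65\kappa/c^2$. We claim that, if $\delta\ge\delta_0$,
every state has a feasible path with $W_0=0$. At the balanced state we can take
$S_k=0$, so suppose that the state is unbalanced.

We keep track of a promised payoff $H=uV$ with $0\le u\le u_0$, starting from
$H=0$. Since $D(z)\ge V>H\ge0=D(\bar w)$, there is a smallest $S\in(z,\bar w]$
with $D(S)=H$. We play this total and update the promise to
\[
H^+=(H-f(S))/\delta\ge0.
\]
The new state is unbalanced because $S>z$. We must check that $H^+\le u_0V^+$.
With $\beta=f(S)/V<1$, this says that
\begin{equation}\label{eq:invariant}
u\le\beta+\delta u_0(1-\beta).
\end{equation}

Suppose first that $S\le q$, so that $\beta>0$. The right side
of~\eqref{eq:invariant} is affine and increasing in $\beta$. It is nonnegative
at $0$ and, by~\eqref{eq:alpha}, at least $u_0$ at $\alpha$. This settles the
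case $\beta\ge\alpha$. If $\beta<\alpha$, the right side is at least
$(\beta/\alpha)u_0\ge n\beta^2\ge u$, by~\eqref{eq:alpha}
and~\eqref{eq:square}.

Suppose next that $S>q$. Then $uV\le D(q)=f(q)$ and $\beta V\ge f(\bar w)$.
Inequality~\eqref{eq:invariant} is equivalent to
$(1-u)/(1-\beta)\ge1-\delta u_0$, so by~\eqref{eq:ratio} it is enough that
\[
1-\delta u_0\le\max\{c,\ 1-5\kappa/n\}.
\]
Put $\lambda=\sqrt n\,\eta$, so that $1/u_0=1+\lambda+\lambda^2$. If
$\lambda\le c/3$, then $1-\delta u_0\le\eta+\lambda+\lambda^2\le c$. Otherwise
$1/u_0\le13\lambda^2/c^2$, and
$\delta u_0\ge\delta c^2/(13n\eta^2)\ge5\kappa/n$ because $\delta\ge\delta_0$.
This proves~\eqref{eq:invariant}, so the construction continues forever.

Finally, $V^+-H^+=V-H-\eta H^+$, so $(1-u_0)V_k\le V_k-H_k\le V_0$. The values
and promises are thus bounded, and iterating $H_k=f_k(S_k)+\delta H_{k+1}$
gives $W_k=H_k=D_k(S_k)$. The path is feasible and has $W_0=0$.

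\paragraph{Perfection.} Let $\delta\ge\delta_0$ and start from any feasible
path. The players split each prescribed total equally. Whenever the observed
total differs from the prescribed one, they switch to the path worth zero from
the new state. Let $H_k\ge0$ be the continuation payoff of the path in force in
block $k$. If the others follow this rule, any order of player $i$ satisfies
\[
x_{ik}P_k(S_k)+\delta H_{k+1}/n\le H_k/n.
\]
This is an equality if she conforms. If she does not, then the total changes,
$H_{k+1}=0$, and the inequality follows from feasibility. Summing over blocks,
every partial sum of her discounted payoffs from block $k$ on is at most
$H_k/n$, which is what she gets by conforming. This holds after every history,
so the equilibrium is perfect. Starting from the path worth zero proves
Result~2(c).

\subsection{Two feasible paths}
\paragraph{A uniformly fast path.} In each block, let $t\in(z,w)$ solve
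$f(t)=\alpha V$, and play $S=\min\{q,t\}$. Then $f(S)\ge\alpha V$, so
$V_{k+1}\le(1-\alpha)V_k$ and $T\le1/\alpha$. By~\eqref{eq:geometric}
and~\eqref{eq:alpha}, we have $W_k\ge u_0V_k$. If $S=q$, then
$D(S)=f(q)\le W$, since later blocks have nonnegative payouts. If $S<q$,
then~\eqref{eq:square} gives $D(S)\le n\alpha^2V\le u_0V\le W$. The path is
feasible, which proves Result~2(b).

\paragraph{A path with the optimal rate.} Take $\mu=r_0>r_1>r_2>\cdots$ tending
to $\rho$. By~\eqref{eq:cross}, for each $j\ge1$ there is
$s_j\in(r_j,r_{j-1})$ with $d(r_j)<e(s_j)$. By~\eqref{eq:local}, there are
$v_1>v_2>\cdots$ tending to zero such that, whenever $0<V\le v_j$, the total
$S=(1+r_j)z$ gives
\[
V^+\le s_j^2V,\qquad D(S)\le e(s_j)V.
\]
Play $q$ while $V>v_1$, and play $(1+r_j)z$ when $v_{j+1}<V\le v_j$.

The first phase is finite by~\eqref{eq:tangent}, and in it $D(q)=f(q)\le W$ as
before. Once $V\le v_j$, every block shrinks the value by a factor of at most
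$s_j^2$, so $W\ge e(s_j)V$ by~\eqref{eq:geometric}. Hence the path is feasible.
Along it, $V_k\to0$ and $S_k/z_k\to1+\rho$, so the ratio of consecutive gaps
tends to $-\rho$ by~\eqref{eq:gap} and~\eqref{eq:local}. Since $e(s_j)\to\phi$,
we also have $\liminf W_0/V_0\ge\phi$ as $V_0\to0$. Together with Result~1(a),
proved below, this gives Result~1(c).

\section{Limits on every equilibrium}\label{sec:lower}
All of our lower bounds use one kind of deviation: a player changes her order
in one block and never trades again. Let $x\in[0,w_k]$ be a function of the
reserves up to block $k$. Then every equilibrium satisfies, almost surely,
\begin{equation}\label{eq:quit}
W_k\ge\sum_{i=1}^n x\,\E_kP_k(x+S_k-x_{ik}).
\end{equation}
Indeed, if the $i$th term exceeded the conditional continuation payoff of
player $i$ with positive probability, she would gain by deviating on that
event. (The deviation payoff is integrable, as it lies between $-w$ and $V$,
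and $w\le b\le V+M$.) Taking $x=0$ shows that each player's continuation payoff
is nonnegative. With~\eqref{eq:account}, this gives
\begin{equation}\label{eq:apriori}
0\le W_k\le V_k,\qquad \E_kV_{k+1}\le V_k/\eta.
\end{equation}

\subsection{Uniform bounds}
We now prove Result~2(a). The main step is a converse to~\eqref{eq:square}: a
profitable batch always admits a profitable deviation of quadratic size.

\paragraph{One block.} At an unbalanced state, for all $S\ge0$ and
$0\le x\le w/6$, we have
\begin{equation}\label{eq:pointwise}
P(S+x)\ge\frac{f(S)}{w}-\frac{\kappa Vx}{w^2}.
\end{equation}
For $S\ge w/2$ this follows from~\eqref{eq:slope} and $(w-S)P(S)\ge0$. For
$S\le w/2$, concavity on $[S,w]$ gives $f(S+x)\ge\frac23f(S)\ge0$, while
$S+x\le\frac23w$, so $P(S+x)\ge f(S)/w$.

Let $\beta=\E_kf(S)/V\le1$. If $\beta>0$, take $x=\beta w/(2\kappa)\le w/6$
in~\eqref{eq:quit}. Since $P$ is decreasing, \eqref{eq:pointwise} gives
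\begin{equation}\label{eq:converse}
W\ge\frac{n\beta^2}{4\kappa}V.
\end{equation}

\paragraph{All blocks.} Fix an equilibrium, and let $\bar u\in[0,1]$ be the
least number with $W_k\le\bar uV_k$ almost surely for all $k$.
By~\eqref{eq:converse}, every block with $V>0$ has
$\beta\le\bar\beta=2\sqrt{\kappa\bar u/n}$. In such a block,
\[
W/V\le\beta+\delta\bar u(1-\beta)\le\bar\beta+\delta\bar u.
\]
It follows that $\eta\bar u\le\bar\beta$, and so
\[
\bar u\le\min\left\{1,\frac{4\kappa}{n\eta^2}\right\}\le\frac{6\kappa}{1+n\eta^2},
\qquad
\bar\beta\le\min\left\{2\sqrt{\frac\kappa n},\frac{4\kappa}{n\eta}\right\}
\le6\kappa\alpha.
\]
The first bound is the claim about $W_0$. The second gives
$\E V_{k+1}\ge(1-6\kappa\alpha)\E V_k$. Hence $T\ge1/(6\kappa\alpha)$, by
summing if $6\kappa\alpha<1$, and because $T\ge1$ otherwise.

\subsection{The sharp rate}
We next prove Result~1(a), with $n$ and $\delta$ fixed. Some care is needed,
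since mixed strategies may occasionally send the reserves far away, where the
limits~\eqref{eq:local} say nothing. For $0<u\le1$, let
\[
R(u)=\frac{n+1-2\sqrt{nu}}{n-1}>0.
\]
This function is decreasing, with $d(R(u))=u$ and $R(\phi)=\rho$.

\paragraph{One block.} Fix $0<u\le1$ and $\eps>0$. We claim that there are $L$
and $v>0$ such that, in every equilibrium,
\begin{equation}\label{eq:onestep}
\E_k\left[V^+\ind\{V^+\le L^2V\}\right]\ge(R(u)^2-\eps)V
\quad\text{whenever } 0<V\le v \text{ and } W\le uV.
\end{equation}

Take $L\ge3$, let $\sigma=S/z$, and let $\mathcal E$ be the event
$\sigma\le L$. Below, $o(1)$ is a term that vanishes as $V\to0$ with $L$ fixed,
uniformly over equilibria. Outside $\mathcal E$ we have
$V^+\ge G((L-1)z)\ge LV$ when $V$ is small. By~\eqref{eq:apriori}, the
complement of $\mathcal E$ then has conditional probability at most
$1/(\eta L)$.

We apply~\eqref{eq:quit} with $x=\xi z$, where $\xi=\sqrt{u/n}<1$. Outside
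$\mathcal E$ we have $S\le2(S-z)$, so~\eqref{eq:doubling} gives
\[
P(x+S-x_i)\ge P(S+z)\ge-\frac{G(S)}{S+z}\ge-\frac{KV^+}{Lz}.
\]
On $\mathcal E$ we use~\eqref{eq:local}. Dividing~\eqref{eq:quit} by $\xi V$
and using~\eqref{eq:apriori} again, we obtain
\[
\frac u\xi\ge
\E_k\left[\bigl(n+1-n\xi-(n-1)(\sigma-1)\bigr)\ind_{\mathcal E}\right]
-\frac{nK}{\eta L}-o(1).
\]
Since $u/\xi=n\xi=\sqrt{nu}$, this implies
\[
\E_k[(\sigma-1)\ind_{\mathcal E}]\ge R(u)-\frac{n+1+nK}{(n-1)\eta L}-o(1).
\]
On $\mathcal E$ we have $V^+/V=(\sigma-1)^2+o(1)$, which is at most $L^2$ for
small $V$. The claim follows from the Cauchy--Schwarz inequality, on choosing
first $L$ large and then $v$ small.

\paragraph{All blocks.} Call $u\in(0,1]$ a \emph{cap} if there is $v>0$ such
that $W_k\le uV_k$ almost surely whenever $V_k\le v$, in every equilibrium from
every initial state. The number $1$ is a cap. Let $u^\star$ be the infimum of
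the caps, and suppose that $u^\star>\phi$.

Let $u$ be a cap and let $\eps>0$. The quantity $V_{k+1}-\delta W_{k+1}$ is
always nonnegative, and it is at least $(1-\delta u)V_{k+1}$ when $V_{k+1}$ is
small. By~\eqref{eq:account} and~\eqref{eq:onestep},
\[
V_k-W_k\ge(1-\delta u)(R(u)^2-\eps)V_k
\]
for all sufficiently small $V_k$, uniformly over equilibria. The definition of
$u^\star$ then gives $u^\star\le1-(1-\delta u)(R(u)^2-\eps)$. Let $\eps\to0$
and $u\to u^\star$, and put $r=R(u^\star)$. We find that
$(1-\delta r^2)u^\star\le1-r^2$, that is, $d(r)\le e(r)$. But $0<r<\rho$, which
contradicts~\eqref{eq:cross}.

Every $u\in(\phi,1]$ is therefore a cap. Applying~\eqref{eq:onestep} with $u$
close to $\phi$ completes the proof of Result~1(a).

\subsection{Pure equilibria}
It remains to prove Result~1(b). We show that the price overshoots in every
block and that $V_k\to0$. The bound on the ratio of gaps then follows from
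Result~1(a) and~\eqref{eq:gap}.

\paragraph{Overshoot.} Suppose that $S\le z$ at an unbalanced state on the path
of a pure equilibrium. Each player can add $h=z+\eps-S\ge\eps$ to her order and
then stop trading. Summing these $n$ deviation payoffs, for small $\eps>0$ we
have
\[
W\ge(S+nh)P(S+h)\ge f(z+\eps)+(n-1)\eps P(z+\eps)>V,
\]
because $f(z+\eps)=V-O(\eps^2)$ and $P(z)>0$. This
contradicts~\eqref{eq:apriori}. So $S_k>z_k$ in every block, and the gap
changes sign without ever vanishing.

\paragraph{Convergence.} By~\eqref{eq:account}, the nonnegative sequence
$V_k-W_k$ falls by $\eta W_{k+1}$ in block $k$. Hence $W_k\to0$, the values
$V_k$ converge, and $f_k(S_k)\to0$. Suppose that the limit of $V_k$ is
positive. Since the sides alternate, the states in even blocks converge to an
unbalanced state; let $w$ and $P$ refer to that state. As $S_k>z_k$, the totals
in those blocks tend to $w$. The player with the largest order faces other
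orders totaling at most $(1-1/n)S_k$. By ordering $x=w/(2n)$ and then stopping,
she earns at least $xP(w-x)-o(1)$, where $xP(w-x)>0$. The other continuation
payoffs are nonnegative, so this contradicts $W_k\to0$.

\section{Constant product markets}\label{sec:cp}
For the curve $ab=m^2$, the limit $\rho_1$ holds without any assumption that
the gap is small. If $a<m<b$, we call $b-m$ the \emph{surplus} of the state. We
claim that every equilibrium, for every $\delta$, satisfies
\begin{equation}\label{eq:cp}
\E_k[a+S-m]\ge\frac{\sqrt n-1}{\sqrt n+1}\,(b-m).
\end{equation}
In words, each batch replaces a surplus of one asset by an expected surplus of
the other that is at least $\rho_1$ times as large.

\paragraph{Proof.} Here $P(t)=b/(a+t)-1$, and a direct maximization gives
\[
V=\bigl(\sqrt b-\sqrt a\bigr)^2,
\qquad
D(S)=n\left(\max\Bigl\{\sqrt b-\sqrt{a+(1-1/n)S},\ 0\Bigr\}\right)^2.
\]
The function $P$ is convex. Applying Jensen's inequality in~\eqref{eq:quit},
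both to the expectation and to the average over players, and maximizing over
$x$, we get $D(\E_kS)\le W\le V$. Solving for $\E_kS$ gives
\[
\E_kS\ge\bigl(\sqrt b-\sqrt a\bigr)\bigl(\sqrt a+\rho_1\sqrt b\bigr)
=m-a+\rho_1(b-m),
\]
which is~\eqref{eq:cp}.

\paragraph{Tightness.} Fix an unbalanced initial state and $\rho_1<r<1$, and
consider the path on which the surplus changes sides and is multiplied by
exactly $r$ in each block. The calculation above shows that $D_k(S_k)<V_k$ for
all $k$. Also $S_k/z_k\to1+r$, so $D_k(S_k)/V_k\to d(r)<1$. These ratios are
thus bounded away from $1$. A surplus $s$ has value $s^2/(m+s)$, so
$V_{k+1}\le rV_k$, and~\eqref{eq:geometric} gives
$W_k/V_k\ge(1-r)/(1-\delta r)$. For all $\delta$ close enough to $1$, the path
is therefore feasible and is the outcome of a perfect equilibrium.

\section{Conclusion}
When reserves carry over between blocks, a concave pro-rata arbitrage game
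becomes a sequence of such games in alternating directions. Patient players can
recover nearly all of the profit that one-shot play leaves behind, but they
need at least order $\sqrt n$ blocks to do so. The best asymptotic rate of a
pure equilibrium is given by~\eqref{eq:rho} for every curve that we consider,
and hiding individual orders does not change it.

These results concern the response to a single price gap, with market orders
and no fees. Fees can end the oscillation by creating a band of prices with no
profitable trade, limit orders let players refuse an overshoot, and recurring
price shocks give a cartel further rewards to withhold. Finding the optimal
rate under each of these changes is a natural next step.

\begin{thebibliography}{RGGM24}
\bibitem[Abr86]{Abr86} D.~Abreu. Extremal equilibria of oligopolistic
supergames. \emph{Journal of Economic Theory}, 39(1):191--225, 1986.

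\bibitem[Abr88]{Abr88} D.~Abreu. On the theory of infinitely repeated games
with discounting. \emph{Econometrica}, 56(2):383--396, 1988.

\bibitem[AC20]{AC20} G.~Angeris and T.~Chitra. Improved price oracles: Constant
function market makers. In \emph{Advances in Financial Technologies}, 2020.

\bibitem[APS90]{APS90} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory
of discounted repeated games with imperfect monitoring. \emph{Econometrica},
58(5):1041--1063, 1990.

\bibitem[CF23]{CF23} A.~Canidio and R.~Fritsch. Batching trades on automated
market makers. In \emph{Advances in Financial Technologies}, pages 24:1--24:17,
2023.

\bibitem[Eth]{Notes} Notes on the LVR of FM-AMM. Ethereum Research forum.
\url{https://ethresear.ch/t/notes-on-the-lvr-of-fm-amm/20151}.

\bibitem[JDE$^+$23]{JDE} N.~A.~G. Johnson, T.~Diamandis, A.~Evans,
H.~de~Valence, and G.~Angeris. Concave pro-rata games. arXiv:2302.02126, 2023.

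\bibitem[LDC26]{LDC26} P.~Li, N.~Dahmani, and W.~Cai. Arbitrage and the
stability of AMM price tracking. arXiv:2605.06060, 2026.

\bibitem[LT02]{LT02} B.~Lockwood and J.~P. Thomas. Gradualism and
irreversibility. \emph{Review of Economic Studies}, 69(2):339--356, 2002.

\bibitem[Mac24]{Mac24} A.~W. Macpherson. Do backrun auctions protect traders?
arXiv:2401.08302, 2024.

\bibitem[MD23]{MD23} B.~Mazorra and N.~Della Penna. The cost of Sybils,
credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.

\bibitem[RGGM24]{RGGM} G.~Ramseyer, M.~Goyal, A.~Goel, and D.~Mazi\`eres.
Augmenting batch exchanges with constant function market makers. In
\emph{Economics and Computation}, 2024. arXiv:2210.04929.

\bibitem[SZ19]{SZ19} A.~Schied and T.~Zhang. A market impact game under
transient price impact. \emph{Mathematics of Operations Research}, 44(1), 2019.
arXiv:1305.4013.
\end{thebibliography}

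\appendix
\section{Curve estimates}\label{app:curve}
We prove~\eqref{eq:doubling}, \eqref{eq:slope}, and~\eqref{eq:ratio}. There is
one function $G$ for each asset, and we choose constants that work for both.

\paragraph{Growth.} The function $G$ is strictly convex, with $G(0)=G'(0)=0$,
$G''(0)>0$, and $G'(s)\to1$ as $s\to\infty$. So, for $s\ge0$, the quantities
$G(s)$ and $G'(s)$ are within constant factors of $\min\{s^2,s\}$ and
$\min\{s,1\}$, respectively. Also, $G(-z)/z^2$ is continuous and positive on
$(0,a^\star)$, has a positive limit at $0$, and tends to infinity at $a^\star$.
Hence there is $K\ge1$ such that, for all $s\ge0$ and all states,
\begin{equation}\label{eq:growth}
sG'(s)\le G(2s)\le KG(s),\qquad G'(s)\le Ks,\qquad G'(s)^2\le KG(s),
\qquad z^2\le KV.
\end{equation}
(The first inequality is convexity.) This includes~\eqref{eq:doubling}.

\paragraph{Slope.} We have $-t^2P'(t)=f(t)-tf'(t)$. If $V\ge1$, then
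\[
f(t)-tf'(t)=b-F(a+t)+tF'(a+t)\le b\le(1+M)V,
\]
so $-P'(t)\le4(1+M)V/w^2$ for $t\ge w/2$. If $V\le1$, then
\[
f(t)-tf'(t)\le V+tG'(t-z)\le V+Kt^2,
\]
so $-P'(t)\le4V/w^2+K$ for $t\ge w/2$. In this case $G(w-z)=V\le1$ gives
$(w-z)^2=O(V)$, and so $w^2=O(V)$ by~\eqref{eq:growth}. Thus~\eqref{eq:slope}
holds for a large enough $\kappa\ge3$.

\paragraph{Ratio.} Since $f(t)-tf'(t)$ is increasing, \eqref{eq:foc}
and~\eqref{eq:slope} give
\[
nf(q)=f(q)-qf'(q)\le-w^2P'(w)\le\kappa V.
\]
Using~\eqref{eq:slope} again,
\[
-f(\bar w)=\bar w\,(P(w)-P(\bar w))\le\frac{\kappa nV}{(n-1)^2}
\le\frac{4\kappa V}{n}.
\]
The ratio in~\eqref{eq:ratio} equals $1-(f(q)-f(\bar w))/(V-f(\bar w))$, so it
is at least $1-5\kappa/n$.

For the other bound, put $s=q-z$, so that $V-f(q)=G(s)\le V$.
By~\eqref{eq:foc} we have $f(q)\le qG'(s)$, and then~\eqref{eq:growth} gives
\[
V\le G(s)+(s+z)G'(s)\le(1+K)G(s)+K\sqrt{VG(s)}\le(1+2K)\sqrt{VG(s)}.
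\]
Hence $V-f(q)\ge V/(1+2K)^2$, while $V-f(\bar w)\le(1+2\kappa)V$. This
proves~\eqref{eq:ratio} with $c=(1+2K)^{-2}(1+2\kappa)^{-1}$.

\end{document}
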